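# The Number of Extra Observations Needed to Adapt to the Effective Loss Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, which regret guarantees in terms of the effective loss range $\varepsilon$ are attainable by a $K$-armed bandit learner that may make $n$ extra observations in $T$ rounds, for $K\le n\le T$. Thune and Seldin (2018) showed that $n=T$ gives regret $\tilde O(\varepsilon\sqrt{KT})$ without knowledge of $\varepsilon$. If $\varepsilon$ is known, we show that this guarantee degrades gradually with the budget: the minimax regret is $\Theta(\min\{\varepsilon T\sqrt{K/n},\sqrt{KT}\})$. If $\varepsilon$ is unknown, there is a sharp threshold. For learners with worst-case regret at most $W$, it lies at $n^\star=(K-1)T/(2W)$. When $W$ is a large constant times $\sqrt{KT}$, a budget slightly below $n^\star$ improves the bandit rate at no value of $\varepsilon$, whereas a budget slightly above it gives regret $O(\varepsilon K^{1/4}T^{3/4})$. We also show that not knowing $\varepsilon$ costs a factor $\Theta(1+\min\{(n/K)^{1/6},\sqrt{KT}/n\})$. Thus adaptation is free exactly when $n=\Omega(\sqrt{KT})$, and its largest price is of order $(T/K)^{1/14}$.

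## 1 Introduction

A loss sequence has effective range $\varepsilon$ if, within each round, the losses of any two actions differ by at most $\varepsilon$. With full information the regret can be made proportional to $\varepsilon$ (Cesa-Bianchi et al., 2007). With bandit feedback it cannot, because a fluctuating common baseline hides the differences (Gerchinovitz and Lattimore, 2016). Cesa-Bianchi and Shamir (2018) avoided this obstacle by supplying side information about the losses.

Thune and Seldin (2018) avoided it in *prediction with limited advice* (Seldin et al., 2014), where the learner may look at the losses of actions it did not play. Their algorithm, SODA, makes one extra observation in every round. Its regret bound has leading term $\varepsilon\sqrt{KT\ln K}$, and it is bounded independently of $T$ on stochastic losses. SODA does not need to know $\varepsilon$, so it remains safe when the range is large. Eldowa et al. (2026) extended the benefit of two observations per round to known tree-structured similarities between actions.

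An extra observation means running a second algorithm or consulting a second expert, so making one in every round doubles the cost of feedback. We ask how far their total number can be reduced. Limited supplies of extra observations have been studied for ordinary bandits (Yun et al., 2018; Degenne et al., 2018) and for bandits with switching costs (Cheng et al., 2023). To our knowledge, the dependence on the effective range has not been determined between no extra observations and one per round.

Extra observations serve two purposes here. The first is to estimate small loss differences. This leads to the rate $\varepsilon T\sqrt{K/n}$, as label efficient prediction would suggest (Cesa-Bianchi et al., 2005; Audibert and Bubeck, 2010). The second is to check that the range really is small, since an action that looks slightly worse may be much better on rare rounds. A learner with too few extra observations can only exclude this by playing the action, and then it loses the benefit of the small range. We describe the resulting trade-off by matching upper and lower bounds that hold for all $\varepsilon$ simultaneously. We also locate the budget at which the trade-off disappears, including its leading constant.

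The closest earlier trade-offs are those of Lattimore (2015), between the regrets against different arms, and of Hadiji and Stoltz (2023), between distribution-free and distribution-dependent regret when no bound on the rewards is known. We borrow the device of a rare outlier from the latter. In our problem the losses lie in the known interval $[0,1]$, and an outlier can be recognized only by comparing two arms in the same round.

Section 2 defines the game and Section 3 describes the algorithm. The results are stated in Section 4 and proved in Section 5, with the proofs of three lemmas given in the appendices.

## 2 Problem Setting

There are $K\ge2$ arms with losses $\ell_t^a\in[0,1]$, fixed in advance by an oblivious adversary. In round $t\le T$ the learner plays an arm $A_t\in[K]$, and it suffers and sees $\ell_t^{A_t}$. The expected regret is
$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t^{A_t}\Big]-\min_{a\in[K]}\sum_{t=1}^T\ell_t^a .$$

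#### Observation budget

After seeing $\ell_t^{A_t}$, the learner may *query* other losses of the same round, adaptively and without suffering them. It may make at most $n$ queries in the whole game. Throughout, $K\le n\le T$, and the learner knows these three numbers. Our lower bounds allow any number of queries in a round. Our algorithm makes at most one.

#### Effective loss range and regret profile

Let $\varepsilon_t=\max_{a,b}|\ell_t^a-\ell_t^b|$. The effective range of the sequence is $\max_t\varepsilon_t$. The *regret profile* of a learner is
$$\mathcal R(\varepsilon)=\sup\{\mathcal R_T:\ \text{the effective range is at most }\varepsilon\},\qquad \varepsilon\in(0,1].$$
In particular, $\mathcal R(1)$ is its worst-case regret. If the losses are random and have effective range at most $\varepsilon$ almost surely, then conditioning on them gives $\mathbb E\sum_t(\ell_t^{A_t}-\ell_t^a)\le\mathcal R(\varepsilon)$ for every $a$.

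We write $\asymp$ for equality up to universal constant factors, and we set
$$V(\varepsilon)=\min\Big\{\varepsilon T\sqrt{K/n},\ \sqrt{KT}\Big\}.$$
Note that $\varepsilon K\le\varepsilon\sqrt{KT}\le V(\varepsilon)$.

## 3 Algorithm

We call the algorithm *Sparse Observations with Range Tests* (SORT). It uses the bandit algorithm Tsallis-INF through the following guarantee.

**Fact** (Zimmert and Seldin, 2021, Theorem 1). *In $m$ rounds against an adaptive, possibly randomized adversary with losses in $[0,1]^K$, Tsallis-INF with importance-weighted estimators has expected regret at most $4\sqrt{Km}+1\le5\sqrt{Km}$ against each fixed arm.*

The bound also applies to a run that is stopped early, since the adversary can set all later losses to zero.

SORT has a parameter $\theta\in(0,1/4]$. Let
$$\lambda=\frac{\theta n}{T},\qquad q=(1-3\theta)\frac{\min\{2n,\sqrt{KT}\}}{T},\qquad \varepsilon_0=\theta\sqrt{n/T},$$
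so that $\lambda+q\le1$. Write $[x]_s$ for $x$ clipped to $[-s,s]$, and let $0/0=0$.

As in SODA, learning is based on differences between the played arm and a uniformly drawn arm. We clip these to a running estimate of the scale, in the spirit of Cutkosky (2019). Separate test rounds look for large differences.

---

**Algorithm 1: SORT**

*First phase.* Set $s=0$ and start a copy of Tsallis-INF. In each round $t$, draw $I_t$ from the current distribution of the copy and $U_t$ uniformly from $[K]$. Independently choose the type of the round.

- **Learning round** (probability $\lambda$). Play $I_t$ and query $U_t$, counting one query even if they coincide. Let $x=\ell_t^{I_t}-\ell_t^{U_t}$. Advance the copy with action $I_t$ and loss $\frac12+\frac{[x]_s}{2s}$. If $|x|>s/2$, set $s\leftarrow\min\{4|x|,2\varepsilon_0\}$ and replace the copy by a new one.
- **Test round** (probability $q$). Draw $B_t$ uniformly from $[K]\setminus\{I_t\}$ and toss a fair coin. On heads, play $I_t$ and query $B_t$ with probability $\ell_t^{I_t}$. On tails, play $B_t$ and query $I_t$ with probability $1-\ell_t^{B_t}$.
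- **Free round** (otherwise). Play $I_t$ and ignore the observation.

End the phase as soon as $s\ge\varepsilon_0$, or a test query reveals $\ell_t^{I_t}-\ell_t^{B_t}>\varepsilon_0$, or $n$ queries have been made.

*Second phase.* Run a new copy of Tsallis-INF on the original losses in all remaining rounds.

---

A test makes its query with probability $(1+\ell_t^{I_t}-\ell_t^{B_t})/2$. It therefore always detects a difference of one, but costs only about half a query when the range is small. This accounts for the factor 2 in the threshold.

For small budgets the tests cannot keep the worst-case regret below a prescribed level $W\in[\sqrt{KT},T]$. We then hand the free rounds to a *guard*. It chooses among options $0,1,\dots,K$, where option $0$ follows $I_t$ and option $b\ge1$ plays arm $b$. Favoring one algorithm in this way follows Sani et al. (2014), and penalizing the other arms follows Lattimore (2015). Let
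$$\gamma=\frac{KT}{2W^2},\qquad\beta=\frac WT,\qquad\eta=\frac1{4\sqrt T},\qquad D(y,w)=\sum_{j=0}^K\frac{(\sqrt{y^j}-\sqrt{w^j})^2}{\sqrt{w^j}}.$$

---

**Algorithm 2: The guard**

Start from $w=w_1=(1-\gamma,\gamma/K,\dots,\gamma/K)$. In each free round:

1. Draw $J\sim w$ and play the corresponding arm.
2. Observe $g^J$, where $g^0=\ell_t^{I_t}$ and $g^b=\ell_t^b+\beta$ for $b\in[K]$.
3. Set $v^j=g^J\big(\mathbb 1(J=j)/w^j-1\big)$ for all $j$.
4. Replace $w$ by the minimizer of $\eta\langle y,v\rangle+D(y,w)$ over distributions $y$.

---

## 4 Main Results

For $W\in[\sqrt{KT},T]$ define
$$F_W(\varepsilon)=V(\varepsilon)+\min\Big\{\frac{\varepsilon KT}{n},\,W\Big\}+\frac{KT}{W^2}\min\{\varepsilon T,\,W\}. \tag{1}$$
The first term is the regret with known range. The second is the cost of large differences that the queries miss. The third is the cost of looking for them by playing. We show that, up to constants, the achievable guarantees are exactly the functions that lie above some $F_W$.

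### 4.1 Regret Upper Bound

**Theorem 1.** *Let $W\in[\sqrt{KT},T]$. Run SORT with $\theta=1/4$, adding the guard if $W<KT/n$. Then $\mathcal R(\varepsilon)\le432\,F_W(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

The proof is in Section 5.1. The algorithm does not use $\varepsilon$.

### 4.2 Regret Lower Bound

**Theorem 2.** *There is a universal $c>0$ with the following property. For every learner with budget $n$ there is a $W\in[\sqrt{KT},T]$ such that $\mathcal R(\varepsilon)\ge c\,F_W(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

The proof, in Section 5.2, uses only i.i.d. loss vectors. Together, the two theorems give the minimax regret and the price of adaptation.

**Corollary 1.** *With infima over learners with budget $n$, we have $\inf\mathcal R(\varepsilon)\asymp V(\varepsilon)$ for each $\varepsilon$, and*
$$\inf\ \sup_{\varepsilon\in(0,1]}\frac{\mathcal R(\varepsilon)}{V(\varepsilon)}\ \asymp\ 1+\min\Big\{\Big(\frac nK\Big)^{1/6},\ \frac{\sqrt{KT}}{n}\Big\}.$$

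*Proof.* We have $F_W\ge V$ and $F_T(\varepsilon)\le3\varepsilon T\sqrt{K/n}$, while Tsallis-INF has regret at most $5\sqrt{KT}$. This gives the first claim.

For the second, write $W=\rho\sqrt{KT}$ with $1\le\rho\le\sqrt{T/K}$. Dividing the last two terms of (1) by each of the two expressions in $V$ gives
$$\sup_\varepsilon\frac{F_W(\varepsilon)}{V(\varepsilon)}\asymp1+\min\Big\{\rho,\frac{\sqrt{KT}}n\Big\}+\frac{\sqrt{n/K}}{\rho^2}.$$
The choices $\rho=(n/K)^{1/6}$ and $\rho=\sqrt{T/K}$ give the upper bound. For the lower bound, use the last term if $\rho\le(n/K)^{1/6}$ and the middle term otherwise. $\square$

Thus regret $O(\varepsilon\sqrt{KT})$ for all $\varepsilon$ requires $\Omega(T)$ extra observations. Matching a learner that has the same budget and knows $\varepsilon$ is possible once $n=\Omega(\sqrt{KT})$. Below that, it is possible only in the trivial case $n=O(K)$, where $V$ is already the bandit rate. The price peaks at $n\asymp K^{4/7}T^{3/7}$, where it is of order $(T/K)^{1/14}$.

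### 4.3 A Sharp Threshold for the Budget

**Theorem 3.** *For every $\zeta\in(0,1)$ there are $c_\zeta,C_\zeta>0$ such that the following holds. Let $C_\zeta\sqrt{KT}\le W\le c_\zeta T$ and*
$$n^\star=\frac{(K-1)T}{2W}.$$

*(a) If $n\ge(1+\zeta)n^\star$, then SORT with $\theta=\zeta/12$ has $\mathcal R(1)\le W$ and*
$$\mathcal R(\varepsilon)\le C_\zeta\,\varepsilon T\sqrt{K/n}\quad\text{for all }\varepsilon.$$

*(b) If $n\le(1-\zeta)n^\star$, then every learner with $\mathcal R(1)\le W$ has*
$$\mathcal R(\varepsilon)\ge c_\zeta\,\frac{KT}{W^2}\min\{\varepsilon T,W\}\quad\text{for all }\varepsilon.$$

The proof is in Section 5.3. To see the size of the jump, fix $\zeta$ and take $W=C_\zeta\sqrt{KT}$. Below the threshold the profile is $\Omega(\min\{\varepsilon T,\sqrt{KT}\})$, which Tsallis-INF attains with no queries. For such learners, the impossibility result of Gerchinovitz and Lattimore (2016) therefore survives order $\sqrt{KT}$ extra observations. Above the threshold the profile is $O(\varepsilon K^{1/4}T^{3/4})$. For $\varepsilon\le\sqrt{K/T}$, multiplying the budget by $(1+\zeta)/(1-\zeta)$ divides the regret by order $(T/K)^{1/4}$.

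Part (b) also limits adaptation to stochastic losses. The regret is incurred on i.i.d. losses in which one arm beats all others by the same amount in every round. On these losses Theorem 3 of Thune and Seldin (2018) bounds the regret of SODA by $O(K^4)$. For $W=C_\zeta\sqrt{KT}$ and a gap of order $\sqrt{K/T}$, a learner below the threshold suffers $\Omega(\sqrt{KT})$.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use two lemmas, proved in Appendix A. The first concerns SORT without the guard.

**Lemma 1.** *For every $\theta\in(0,1/4]$, SORT satisfies*
$$\mathcal R(\varepsilon)\le\frac{27}{\theta^2}V(\varepsilon)+\frac{2\varepsilon}{1+\varepsilon}\cdot\frac{(K-1)T}{2(1-3\theta)n}.$$

**Lemma 2.** *Run the guard on a fixed set of at most $T$ rounds, with fixed recommendations $I_t$ and fixed losses of effective range at most $\varepsilon$. With sums over these rounds, for every arm $a$,*
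$$\mathbb E\sum_t(\ell_t^{A_t}-\ell_t^{I_t})\le28\frac{KT}{W^2}\min\{\varepsilon T,W\},\qquad \mathbb E\sum_t(\ell_t^{A_t}-\ell_t^a)\le17W.$$

**Proof of Theorem 1.** For $\theta=1/4$, Lemma 1 bounds the regret of SORT by $432V(\varepsilon)+4\varepsilon KT/n$. This suffices if $W\ge KT/n$.

Suppose that $W<KT/n$, so that $n<KT/W\le W$. SORT ignores the observations from free rounds. Conditionally on its random choices, the set of free rounds and the recommendations are therefore fixed, and Lemma 2 applies. Its first inequality gives
$$\mathcal R(\varepsilon)\le432V(\varepsilon)+\frac{4\varepsilon KT}n+28\frac{KT}{W^2}\min\{\varepsilon T,W\}.$$
This proves the claim when $\varepsilon KT/n\le W$.

Otherwise $F_W(\varepsilon)\ge W$. The free rounds cost at most $17W$. The expected number of other rounds in the first phase is at most $(\lambda+q)T\le n\le W$. The second phase costs at most $5\sqrt{KT}\le5W$. Hence $\mathcal R(\varepsilon)\le23W$. $\square$

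### 5.2 Proof of Theorem 2

Following Gerchinovitz and Lattimore (2016), we hide the differences behind a common random baseline. Let the $Z_t$ be independent with density $f(z)=e^{-|z|}/2$. Let the $X_t^b$ be bits, independent of each other and of the baselines. For $0\le\Delta\le h\le1$ put
$$Y_t^b=Z_t-\Delta\mathbb 1(b=1)-hX_t^b,$$
and let $\ell_t^b$ be $Y_t^b$ clipped to $[0,1]$. For $\delta\le1/4$ we consider two families of distributions.

- **Family A.** Here $\Delta=0$. Under $\mathbb P_0$ all bits are fair. Under $\mathbb P_a$, for $a\in[K]$, the bits of arm $a$ have mean $1/2+\delta$ instead.
- **Family B.** Under $\mathbb P_0$ all bits are zero. Under $\mathbb P_a$, for $2\le a\le K$, the bits of arm $a$ have mean $\delta$ instead.

The effective range is always at most $h$, and it is at most $\Delta$ under $\mathbb P_0$ in Family B. Let $\mu(x)$ be the mean of $Z_t-x$ clipped to $[0,1]$. For $x\in[0,1]$,
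$$-\mu'(x)=\mathbb P\{x<Z_t<x+1\}=\tfrac12e^{-x}(1-e^{-1})\in[\tfrac19,\tfrac13]. \tag{2}$$

Under $\mathbb P_0$, let $N_a$ be the expected number of plays of $a$. Let $Q_a$ be the expected number of rounds in which $a$ and at least one other arm are observed. A round with $j\ge1$ queries involves at most $2j$ arms, so $\sum_aQ_a\le2n$.

Let $\mathrm{KL}_a$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ between the laws of the learner's history, including its random seed. The next lemma is proved in Appendix B.

**Lemma 3.** *In Family A, $\mathrm{KL}_a\le3\delta^2h^2N_a+8\delta^2Q_a$. In Family B, $\mathrm{KL}_a\le3\delta^2h^2N_a+4\delta Q_a$.*

**Step 1: a single range.** Use Family A with $h=\varepsilon$ and $\delta=\frac1{13}\sqrt{K/\max\{n,\varepsilon^2T\}}$. Let $\phi_a$ be the expected fraction of rounds in which $a$ is played under $\mathbb P_a$. Pinsker's inequality gives $\phi_a\le N_a/T+\sqrt{\mathrm{KL}_a/2}$. By Jensen's inequality,
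$$\frac1K\sum_a\phi_a\le\frac1K+\sqrt{\frac{\delta^2(3\varepsilon^2T+16n)}{2K}}\le\frac12+\sqrt{\frac{19}{338}}\le\frac34.$$
By (2), under $\mathbb P_a$ every other arm has gap at least $\delta\varepsilon/9$. Therefore
$$\mathcal R(\varepsilon)\ge\frac{\delta\varepsilon T}{36}=\frac{V(\varepsilon)}{468}. \tag{3}$$

**Step 2: two ranges.** Let $c_0=1/2560$ and
$$\mathcal H=\{h\in(0,1]:\mathcal R(h)\le c_0hKT/n\}.$$
Fix $h\in\mathcal H$ and write $W_0=\mathcal R(h)$, which is positive by (3). We claim that, for a universal $c_1>0$ and all $\varepsilon$,
$$\mathcal R(\varepsilon)\ge c_1\min\Big\{1,\frac{KT}{W_0^2}\Big\}\min\{\varepsilon T,W_0\}. \tag{4}$$

Use Family B with $\delta=40W_0/(hT)$ and $\Delta=\min\{\varepsilon,W_0/T\}$. Since $h\in\mathcal H$, we have $\delta\le K/(64n)\le1/4$ and $\Delta\le h$. By (2), under $\mathbb P_a$ every arm other than $a$ has gap at least
$$\delta h/9-\Delta/3\ge4W_0/T.$$
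The regret under $\mathbb P_a$ is at most $W_0$, so $\phi_a\ge3/4$.

Let $N=\sum_{a\ne1}N_a$. If $N<T/4$, Pinsker's inequality gives $\mathrm{KL}_a\ge1/2$ for every $a\ne1$. Summing the bounds of Lemma 3 then yields
$$\frac K4\le\frac{K-1}2\le3\delta^2h^2N+8\delta n\le3\delta^2h^2N+\frac K8.$$
In either case,
$$N\ge\min\Big\{\frac T4,\ \frac{KT^2}{38400\,W_0^2}\Big\}.$$
Under $\mathbb P_0$ the range is at most $\varepsilon$, and by (2) the regret is at least $\Delta N/9$. This proves (4).

**Step 3: the choice of $W$.** It suffices to bound $\mathcal R(\varepsilon)$ below by a constant times each term of (1). The first term is covered by (3).

If $\mathcal H$ is empty, take $W=T$. The second term is covered by the definition of $\mathcal H$, and the third equals $\varepsilon K\le V(\varepsilon)$.

Otherwise, (3) shows that every $h\in\mathcal H$ satisfies
$$V(h)\le468\,\mathcal R(h)<hKT/n\le hT\sqrt{K/n}\le T.$$
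Hence $V(h)=\sqrt{KT}$, and $468\,\mathcal R(h)\in[\sqrt{KT},T]$. Choose $h\in\mathcal H$ with $W_0=\mathcal R(h)\le2\inf_{\mathcal H}\mathcal R$, and set $W=468W_0$. Whether or not $\varepsilon$ belongs to $\mathcal H$,
$$\mathcal R(\varepsilon)\ge\min\{c_0\varepsilon KT/n,\ W_0/2\}.$$
This covers the second term. The third follows from (4), because $\min\{1,KT/W_0^2\}\ge KT/W^2$. $\square$

### 5.3 Proof of Theorem 3

**Part (a).** For $\theta=\zeta/12$ we have $(1-3\theta)(1+\zeta)\ge1+\zeta/2$. Lemma 1 gives
$$\mathcal R(1)\le\frac{27}{\theta^2}\sqrt{KT}+\frac W{1+\zeta/2},$$
which is at most $W$ if $C_\zeta$ is large enough. The bound on $\mathcal R(\varepsilon)$ follows from Lemma 1 and $K/n\le\sqrt{K/n}$.

**Part (b).** To obtain the exact constant we place the outliers in a random time window, so that the learner gains nothing by making its queries early.

Let $\alpha\in(0,1/2]$ be a constant depending only on $\zeta$, to be fixed at the end. Take $C_\zeta\ge1$ and $c_\zeta=\alpha^4/8$. Set
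$$L=\lceil\alpha T\rceil,\qquad S=T-L+1,\qquad\delta=\frac{2W}{\alpha^2T},\qquad\Delta=\min\Big\{\varepsilon,\frac{\alpha W}T\Big\}.$$
Then $S\ge(1-\alpha)T$ and $\delta\le\alpha$. The losses are built from bits $\xi_t^b$ by
$$\ell_t^b=(1-\Delta)\xi_t^b+\Delta\mathbb 1(b\ne1).$$

Under $\mathbb P_0$, all arms share one fair bit $\xi_t$, drawn afresh in each round. For $a\ne1$ and $t_0\in[S]$, the law $\mathbb P_{a,t_0}$ differs in one respect: in each of the rounds $t_0,\dots,t_0+L-1$, the bit of arm $a$ is overwritten by $0$, independently with probability $\delta$.

Let $N$ be the expected number of plays of arms other than $1$ under $\mathbb P_0$. Under $\mathbb P_0$ the range is $\Delta$ and the regret is $\Delta N$. The claim therefore follows if we show that
$$N>\frac{\alpha n^\star}\delta=\frac{\alpha^3(K-1)T^2}{4W^2}. \tag{5}$$
Suppose that (5) fails. In particular, $N\le\alpha^3T/4$.

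*Information in one round.* If the played arm shows bit $1$, charge each query of the round to the queried arm. If it shows bit $0$, charge each query to the played arm. Every query is charged to exactly one arm. By the chain rule, only the following observations inside the window contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,t_0})$.

- A play of $a$ contributes $\frac12\ln\frac1{1-\delta^2}\le\delta^2$.
- If another arm is played and shows $1$, a query of $a$ contributes $\ln\frac1{1-\delta}$.
- If $a$ is played and shows $0$, the first query of another arm contributes $\ln(1+\delta)$. Indeed, under $\mathbb P_{a,t_0}$ the common bit is then $0$ with probability $1/(1+\delta)$.

All other observations have the same conditional law under the two measures. So each query charged to $a$ contributes at most $\delta/(1-\alpha)$, and the remaining queries contribute nothing.

*Averaging over the alternatives.* Fix $i\in\{0,\dots,L-1\}$. Let $p_i$ and $p_i'$ be the averages over $(a,t_0)$ of $\mathbb P_0\{A_{t_0+i}\ne a\}$ and $\mathbb P_{a,t_0}\{A_{t_0+i}\ne a\}$, respectively. Then $1-p_i\le N/S\le\alpha$.

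Each round lies in $[t_0,t_0+i)$ for at most $i$ values of $t_0$. Data processing and joint convexity of the binary divergence $\mathrm{kl}$ give
$$\mathrm{kl}(p_i,p_i')\le\frac{i}{(K-1)S}\Big(\frac{\delta n}{1-\alpha}+\delta^2N\Big)\le(1-\alpha)\,\kappa\,\frac{i\delta}{2W},$$
where
$$\kappa=\frac1{(1-\alpha)^2}\Big(\frac{1-\zeta}{1-\alpha}+\alpha\Big).$$
The last inequality uses $n\le(1-\zeta)n^\star$ and $\delta N\le\alpha n^\star$.

Let $\mathrm{ent}$ denote the binary entropy. As in Garivier et al. (2019), we drop one nonnegative term of $\mathrm{kl}$ and obtain $\mathrm{kl}(p_i,p_i')\ge(1-\alpha)\ln(1/p_i')-\mathrm{ent}(\alpha)$. Hence
$$p_i'\ge e^{-\mathrm{ent}(\alpha)/(1-\alpha)}\,e^{-\kappa i\delta/(2W)}.$$

*The regret.* Under $\mathbb P_{a,t_0}$, the mean loss of any other arm exceeds that of $a$ by at least $\delta/2-2\Delta$ inside the window, and by at least $-\Delta$ outside it. We average over $(a,t_0)$, bound the decreasing sum below by an integral, and use $L\delta/(2W)\ge1/\alpha$. This gives
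$$\mathcal R(1)\ge\frac\delta2\sum_{i=0}^{L-1}p_i'-2\Delta T\ge W\Big(e^{-\mathrm{ent}(\alpha)/(1-\alpha)}\,\frac{1-e^{-\kappa/\alpha}}{\kappa}-2\alpha\Big).$$
As $\alpha\to0$, the bracket tends to $1/(1-\zeta)>1$. Fixing $\alpha$ so that the bracket exceeds $1$ contradicts $\mathcal R(1)\le W$. This proves (5). $\square$

## 6 Discussion

We have determined how far the feedback used by Thune and Seldin (2018) can be reduced. The rate $\varepsilon\sqrt{KT}$ needs extra observations in a constant fraction of the rounds. Adapting to $\varepsilon$ at no cost in the worst case remains possible down to a budget of order $\sqrt{KT}$, and then fails abruptly. Below that budget the learner has to choose among the profiles (1).

Several questions remain. Our algorithm uses the horizon, and we do not know the threshold constant for budgets that accrue over an unknown horizon. Theorem 3 needs $W/\sqrt{KT}$ to be large in terms of $\zeta$, so the exact shape of the transition near the minimax value is open. Finally, our lower bounds apply to stochastic losses, but we have not derived gap-dependent upper bounds under a budget.

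## A Supplement for the Proof of Theorem 1

### A.1 Proof of Lemma 1

Fix an arm $a$ and a sequence of effective range at most $\varepsilon$. Write $V=V(\varepsilon)$ and $\bar\varepsilon=\min\{\varepsilon,\varepsilon_0\}$. The choice of parameters gives
$$\bar\varepsilon K/\lambda\le\bar\varepsilon\sqrt{Kn}/\lambda\le V/\theta. \tag{6}$$

Let $\tau\le T$ be the last round of the first phase, and let $s_t$ be the scale at the start of round $t$. We have $s_t<\varepsilon_0$ for $t\le\tau$. Each update at least doubles the scale, and the scale never exceeds $4\bar\varepsilon$. The scales of all copies therefore sum to at most $8\bar\varepsilon$.

In the first phase, $A_t$ differs from $I_t$ only in test rounds. Hence
$$\mathbb E\sum_{t\le\tau}(\ell_t^{A_t}-\ell_t^{I_t})\le\varepsilon qT\le V.$$

For $t\le\tau$ define
$$d_t=\ell_t^{I_t}-\ell_t^a,\qquad\tilde d_t=[\ell_t^{I_t}-\ell_t^{U_t}]_{s_t}-[\ell_t^a-\ell_t^{U_t}]_{s_t}.$$
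Clipping is monotone and 1-Lipschitz, so $\tilde d_t$ lies between $0$ and $d_t$. It equals $d_t$ if $\varepsilon_t\le s_t$. Consequently,
$$d_t\le\tilde d_t+\min\{\varepsilon_t,\varepsilon_0\}\mathbb 1(\varepsilon_t>s_t)+d_t\mathbb 1(d_t>\varepsilon_0).$$
We bound the expected sum over $t\le\tau$ of each of the three terms.

*First term.* The type of round $t$ is independent of $(I_t,U_t)$ and the past, so
$$\mathbb E\sum_{t\le\tau}\tilde d_t=\frac1\lambda\,\mathbb E\sum_{t\le\tau}\tilde d_t\,\mathbb 1(t\text{ is a learning round}).$$
A copy with scale $s$ makes at most $n$ steps. It faces the loss vectors
$$\Big(\tfrac12+\frac{[\ell_t^b-\ell_t^{U_t}]_s}{2s}\Big)_{b\in[K]}\in[0,1]^K,$$
each of which is independent of the current draw $I_t$ given the past. Conditionally on the history at the start of the copy, the Fact bounds the expected sum of $\tilde d_t$ over its steps by $10s\sqrt{Kn}$. Summing over copies and using (6), the first term contributes at most $80V/\theta$.

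*Second term.* Suppose that $\varepsilon_t>s_t$. Whatever $I_t$ is, some arm $b$ satisfies $|\ell_t^{I_t}-\ell_t^b|\ge\varepsilon_t/2>s_t/2$. With probability $\lambda/K$, the round is a learning round with $U_t=b$. The scale then grows by at least
$$2\min\{\varepsilon_t,\varepsilon_0\}-s_t\ge\min\{\varepsilon_t,\varepsilon_0\}.$$
Its total growth is at most $4\bar\varepsilon$. So the second term contributes at most $4\bar\varepsilon K/\lambda\le4V/\theta$.

*Third term.* Condition on the past and on $I_t$, and suppose that $d_t>\varepsilon_0$. A test with $B_t=a$ then ends the phase in round $t$ with probability
$$\frac q{K-1}\cdot\frac{1+d_t}2\ge\frac q{K-1}\cdot\frac{1+\varepsilon}{2\varepsilon}\,d_t,$$
where we used $d_t\le\varepsilon$. The phase ends at most once, so the third term contributes at most
$$\frac{2\varepsilon}{1+\varepsilon}\cdot\frac{K-1}q\le\frac{2\varepsilon}{1+\varepsilon}\cdot\frac{(K-1)T}{2(1-3\theta)n}+8\varepsilon\sqrt{KT}.$$
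The last summand is at most $8V$.

*Second phase.* Its expected regret against $a$ is at most $\mathbb P\{\tau<T\}\min\{\varepsilon T,5\sqrt{KT}\}$. If $\varepsilon\ge\varepsilon_0/4$, then $V\ge\theta\sqrt{KT}/4$, and this is at most $20V/\theta$.

If $\varepsilon<\varepsilon_0/4$, then $V=\varepsilon T\sqrt{K/n}$, and only the budget can end the first phase. The conditional probability of a query in any round is at most
$$\lambda+q\,\frac{1+\theta}2\le(1-\theta)\frac nT.$$
The number of queries minus the sum of these conditional probabilities is a martingale with variance at most $n$. By Chebyshev's inequality, the budget is exhausted with probability at most $1/(\theta^2n)$. The second phase then costs at most $\varepsilon T/(\theta^2n)\le V/\theta^2$.

Finally, for $\theta\le1/4$ the coefficients of $V$ sum to at most
$$9+\frac{84}\theta+\max\Big\{\frac{20}\theta,\frac1{\theta^2}\Big\}\le\frac{27}{\theta^2}.\qquad\square$$

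### A.2 Proof of Lemma 2

The guard is mirror descent with regularizer $-2\sum_j\sqrt{y^j}$, whose Bregman divergence is $D$. All its iterates have positive coordinates. Centering the estimate at the observed loss follows the analysis of Zimmert and Seldin (2021).

Let $w_+$ be the iterate after $w$, and let $e_j$ be the point mass on option $j$. The optimality condition for $w_+$ gives
$$\langle w-e_j,v\rangle\le\frac{D(e_j,w)-D(e_j,w_+)}\eta+\Big(\langle w-w_+,v\rangle-\frac{D(w_+,w)}\eta\Big).$$
We have $g\in[0,2]^{K+1}$, so $v^i\ge-2$. Writing $\sqrt{w_+^i}=(1+z)\sqrt{w^i}$, coordinate $i$ contributes to the bracket
$$-w^iv^i(2z+z^2)-\frac{\sqrt{w^i}\,z^2}\eta\le\frac{\eta(w^i)^{3/2}(v^i)^2}{1+\eta\sqrt{w^i}\,v^i}\le2\eta(w^i)^{3/2}(v^i)^2.$$

Given the past, $\mathbb E[v^i]=g^i-\langle w,g\rangle$ and $\mathbb E[(v^i)^2]\le4(1-w^i)/w^i$. The conditional expectation of the bracket is therefore at most
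$$8\eta\sum_{i=0}^K\sqrt{w^i}(1-w^i)\le16\eta\sqrt{K(1-w^0)}.$$
Let $N$ be the expected number of rounds with $J\ne0$. Summing over rounds and applying the Cauchy–Schwarz inequality, we get
$$\mathbb E\sum_t(g_t^{J_t}-g_t^j)\le4\sqrt T\,D(e_j,w_1)+4\sqrt{KN}. \tag{7}$$
Since $D(e_j,w)=(w^j)^{-1/2}-2+\sum_i\sqrt{w^i}$ and $\gamma\le1/2$,
$$D(e_0,w_1)\le2\sqrt{K\gamma},\qquad D(e_a,w_1)\le2\sqrt{K/\gamma}\quad\text{for }a\in[K].$$

For $j=a$, the right side of (7) is at most $12W+4\sqrt{KT}\le16W$. Removing the penalty $\beta$ costs at most $\beta T=W$. This proves the second inequality of the lemma.

For $j=0$, let $G=\mathbb E\sum_t(\ell_t^{A_t}-\ell_t^{I_t})$. The left side of (7) equals $G+\beta N$. Using $4\sqrt{KN}\le\beta N/2+8K/\beta$, we obtain
$$G+\frac{\beta N}2\le\frac{14KT}W.$$
The range assumption gives $N\ge G/\varepsilon$. Hence
$$G\le\frac{14KT/W}{1+W/(2\varepsilon T)}\le28\frac{KT}{W^2}\min\{\varepsilon T,W\}.\qquad\square$$

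## B Proof of Lemma 3

We may assume that the learner never queries an arm it has already seen in the same round. Giving it more information can only increase the divergence, so we show it $Y_t^b$ in place of $\ell_t^b$. We also reveal $X_t^a$ just before answering the first query that makes $a$ one of at least two observed arms in round $t$.

Observations of other arms that precede any observation of $a$ in the round have the same conditional law under $\mathbb P_0$ and $\mathbb P_a$. The same is true of all observations made after $X_t^a$ is revealed. By the chain rule, only two kinds of observation contribute.

*A play of $a$.* If the bit of arm $a$ has mean $\pi$, then $Y_t^a$ has density
$$f(y)\big(1+\pi(r(y)-1)\big),\qquad\text{where } r(y)=\frac{f(y+h)}{f(y)}\in[e^{-h},e^h].$$
We bound the divergence between the means $\pi$ and $\pi+\delta$ by the $\chi^2$ divergence, which is at most
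$$\delta^2\int f(y)\frac{(r(y)-1)^2}{\min\{1,r(y)\}}\,dy\le3\delta^2h^2.$$
Here we used $(e^h-1)^2\le3h^2$ and $e^h(1-e^{-h})^2\le3h^2$ for $h\le1$. The expected number of these observations under $\mathbb P_0$ is $N_a$.

*The disclosure of $X_t^a$.* The conditional odds of $X_t^a=1$ equal its prior odds times a factor $r\le e$ that is the same under both measures. The factor is $r(Y_t^a)$ if $A_t=a$, and $1$ otherwise.

In Family A the two log-odds differ by $\ln\frac{1+2\delta}{1-2\delta}\le8\delta$. The second derivative of $\ln(1+e^x)$ is at most $1/4$, so the divergence is at most $(8\delta)^2/8=8\delta^2$.

In Family B the bit is zero under $\mathbb P_0$, so the divergence is $\ln\big(1+r\delta/(1-\delta)\big)\le4\delta$.

The expected number of disclosures under $\mathbb P_0$ is $Q_a$. Adding the two contributions completes the proof. $\square$
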